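\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf Knowing When You Will Know:\\
How Much Self-Knowledge Optimal Escalation Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can decide when to hand a task to another model by forecasting its own
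success and acting on the forecast. If its signals are conditionally i.i.d.,
this design is optimal. We determine how much it loses when they are arbitrary.
Say that the probability of success is a forecast of \emph{order one}, and that
a forecast about the future course of order-$k$ forecasts has order $k+1$. For a
hierarchy of $n$ independent agents, we prove that the worst-case ratio between
the best order-$k$ policy and the optimal policy is
\[
  \Theta\big(1+n^{1/(k+1)}/k\big),
\]
with absolute constants and no dependence on the horizon or the costs. An exact
competence posterior, used in the best possible way, can therefore be a factor
$\sqrt n$ from optimal. The required order has a sharp threshold at
$\log n/\log\log n$: below it the ratio diverges, and above it the ratio tends to
one. We also determine the dependence on the expected number $\mu$ of agents
that would succeed. In particular, the posterior alone is within a factor
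$1+\mu/(e-1)$ of optimal. For one junior and one senior, a rule that accumulates
the reciprocal of the posterior attains the best possible ratio, $e/(e-1)$, on
avoidable cost without a model of the signal. With a learned posterior, its
additional cost is controlled by excess Brier score.
\end{abstract}

\section{Introduction}

Language-model systems often make several attempts at a task, moving from cheap
models to expensive ones. Much of their cost goes to attempts that will fail,
so it pays to abandon an attempt while it is still running. \citet{shaikh2026}
formulated this decision as optimal stopping on a \emph{competence posterior},
the running probability that the agent's finished answer will be correct. He
proved that thresholding the posterior is optimal for conditionally i.i.d.\
signals, and argued that the calibration of the posterior is what limits
performance. He also noted that real signals violate the independence
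assumption, and that the guarantee on the policy is then lost. This leaves the
main question open: \emph{does an agent that knows its chance of success know
enough to ask for help?}

There is a reason for doubt. Two partial solutions may be equally likely to
succeed, although the first is one token away from a decisive test and the
second will learn nothing until it ends. It can be right to continue the first
and abandon the second. To tell them apart, the agent must forecast its own
future confidence. The same difficulty then arises for that forecast, and for
forecasts of it. Backward induction resolves the regress with one level of
nesting per token. We determine how many levels are needed, and what each level
is worth.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The price of limited self-knowledge.} Consider at most $n$
independent agents whose success probabilities sum to at most $\mu$. Let
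$\rho_k(n,\mu)$ be the worst-case cost ratio between the best policy that uses
forecasts of order at most $k$ and the optimal policy. For all $k,n\ge1$ and
$\mu>0$, we prove
\begin{equation}\label{eq:main}
  \frac{\beta}{64}\;\le\;\rho_k(n,\mu)\;\le\;1+16\sqrt{\beta}+87\beta,
  \qquad
  \beta=\frac{\min\{\mu^{1/k},\,n^{1/(k+1)}\}}{k}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound allows the
policy to know the law of the process and to see every forecast of order at most
$k$, exactly, at every token. Both bounds persist when attempts can be paused
and resumed.
\item \textbf{A sharp threshold.} Order $(1+\varepsilon)\log n/\log\log n$
suffices for asymptotically optimal escalation, and order
$(1-\varepsilon)\log n/\log\log n$ does not give any constant factor
(Corollary~\ref{cor:threshold}).
\item \textbf{An explicit policy.} The upper bound is attained by $k$ rounds of
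labelling trajectories and forecasting the labels. The main technical step
shows that the value missed by these rounds decays factorially
(Proposition~\ref{prop:factorial}).
\item \textbf{What calibration guarantees.} In the two-level model of
\citep{shaikh2026} we give a sequential guarantee for an arbitrary learned
posterior and arbitrary signals, with the optimal leading constant
(Theorem~\ref{thm:brier} and Proposition~\ref{prop:tight}).
\end{enumerate}

\section{Related Work}\label{sec:related}

\paragraph{Cascades and self-escalation.}
Cascades usually decide after a complete response \citep{chen2023}.
\citet{jitkrittum2023} identify when confidence suffices for that one-shot
decision. Deciding during generation is studied in \citep{shaikh2026,ruan2026}.
The calibration bound in \citep{shaikh2026} concerns one myopic decision at a
fixed step, whereas ours compares entire stopping rules. \citet{wu2027} bound
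the additive loss from acting on a summary of the history in terms of the
predictive information that it discards. Our bounds assume no limit on that
quantity.

\paragraph{Forecasts of forecasts.}
Our notion of order adapts the prediction process used by \citet{aldous1981}
and the rank of \citet{hoover1984}. Processes that agree at low rank can have
different optimal-stopping values \citep{bartl2021}. Our lower bound uses the
basic device of that literature, which is to disclose the same information at
different times. What we add is the size of the loss at each order, with a
matching upper bound.

\paragraph{Nested approximations to optimal stopping.}
The closest quantitative results are the following. For costs in $[0,1]$,
\citet{goldberg2018} obtain additive error $1/(k+1)$ from $k$ nested conditional
expectations, and they raise the question of relative error for minimisation.
Applied level by level in a hierarchy, errors of that size accumulate to order
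$n/k$. \citet{amani2026} obtain a $(1-\varepsilon)$-approximation for maximising
nonnegative rewards over $T$ steps in $O(\log^*T+1/\varepsilon)$ primal--dual
rounds. A relative guarantee on rewards does not give one on costs. Our policy
enlarges a continuation region in rounds, an idea familiar from policy iteration
for stopping \citep{irle2006,kolodko2006}. To our knowledge the factorial bound
is new. Exponents of the form $1/k$ also occur with $k$ rounds of adaptivity
\citep{ghuge2021}. That model limits the number of decisions, while our policies
may decide at every token.

\paragraph{Ski rental and amortised costs.}
The constant $e/(e-1)$ and the random budget attaining it are due to
\citet{karlin1994}. Ski rental has been used for costly search under
correlation \citep{chawla2020} and combined with a calibrated prediction made in
advance \citep{shen2025}. Charging running costs to the attempts that finish is
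standard in index theory \citep{weber1992,dumitriu2003}. The charge we use is a
probabilistic form of the Shapley cost share on a tree \citep{megiddo1978}.
Related quantities appear in tree search \citep{orseau2024} and in scheduling
with precedence constraints \citep{lassota2023}.

\section{Problem Formulation}\label{sec:model}

An \emph{agent} runs for $T$ steps. Its information is a filtration
$\cF_0\subseteq\dots\subseteq\cF_T$ on a finite probability space. No bound below
depends on $T$ or on the size of the space. The variable $Y\in\{0,1\}$ indicates
whether the finished answer would be correct. Put
\[
  \pi=\Prob(Y=1),\qquad B_t=\Prob(Y=1\mid\cF_t).
\]
Step $t$ costs $\kappa_t\ge0$, which is $\cF_{t-1}$-measurable. Runs of variable
length are represented by steps of zero cost. We assume nothing about the
signals that generate the filtration.

\paragraph{Costs and actions.}
We treat submission of the answer as step $T+1$. A wrong submission costs $L$.
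A \emph{rule} is a number of steps $\tau\in\{0,\dots,T+1\}$ such that
$\{\tau>t\}$ is determined by $\cF_t$ and private randomness. The agent escalates
if $\tau\le T$. When escalation has price $y$, the expected cost is
\[
  \cC(\tau;y)=\E\Big[\sum_{t\le\tau\wedge T}\kappa_t
  +y\,\indic\{\tau\le T\}+L(1-Y)\,\indic\{\tau=T+1\}\Big].
\]
Let $F(y)=\min_\tau\cC(\tau;y)$. This function is nondecreasing, $F(y)\le y$, and
$F(ry)\le rF(y)$ for $r\ge1$.

A \emph{hierarchy} consists of independent agents $1,\dots,n$, each escalating to
the next, followed by a senior whose expected total cost is $c\in(0,L]$. By
independence, the optimal cost is
\[
  \OPT=F_1\circ\dots\circ F_n(c).
\]
The cost model of \citep{shaikh2026} is the case $n=1$, $\kappa_t=\kappa$ and
$c=\gamma+(1-q)L$, where $\gamma$ is the senior's fee and $q$ its accuracy. In
general the agents may be different models or fresh attempts by one model.

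\paragraph{Orders of self-knowledge.}
At order zero the agent sees its costs and a final score:
$\cG^0_t=\sigma(\kappa_1,\dots,\kappa_{t+1})$ for $t<T$, and
$\cG^0_T=\sigma(\kappa_1,\dots,\kappa_T,B_T)$. Each further order adds all running
forecasts about the complete record at the previous order:
\begin{equation}\label{eq:order}
  \cG^{k+1}_t=\cG^k_t\vee
  \sigma\big(\Prob(A\mid\cF_s):\ s\le t,\ A\in\cG^k_T\big).
\end{equation}
A rule has \emph{order $k$} if $\{\tau>t\}$ is determined by $\cG^k_t$ and private
randomness. Let $F^k(y)$ be the least cost of such a rule, and put
$\OPT_k=F^k_1\circ\dots\circ F^k_n(c)$. We define $\rho_k(n,\mu)$ as the least
constant such that $\OPT_k\le\rho_k(n,\mu)\,\OPT$ for every hierarchy with at most
$n$ agents and $\sum_i\pi_i\le\mu$.

\begin{remark}[What order measures]
The forecasts in \eqref{eq:order} may read the whole history. Order restricts
only what they are forecasts \emph{of}. Since $B_t=\E[B_T\mid\cF_t]$, order one
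includes every threshold schedule and every other function of the confidence
path. Order $k$ includes whatever can be obtained in $k$ rounds of exact
regression, when each round computes its labels from the costs, the outcome and
the predictions of earlier rounds.
\end{remark}

\section{The Escalation Policy}\label{sec:policy}

Throughout this section we fix one agent and a price $y\in(0,L]$. If $\pi=0$,
immediate escalation is optimal, so we assume $\pi>0$.

\subsection{The confidence clock}

Set $\kappa_{T+1}=(L-y)(1-B_T)$, and define the \emph{confidence clock}
\begin{equation}\label{eq:clock}
  \Lambda_t=\sum_{s=1}^t\frac{\kappa_s}{B_{s-1}},\qquad 0\le t\le T+1.
\end{equation}
Write $\E_1$ for expectation given $Y=1$. Under this law all denominators are
positive. The clock transfers the cost of failed runs to successful ones.

\begin{lemma}[Change of clock]\label{lem:clock}
For every rule $\tau$ and every $y'\in[0,y]$,
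\[
  \cC(\tau;y')\ \ge\ (1-\pi)y'+\pi\,\E_1\big[\Lambda_\tau+y'\indic\{\tau\le T\}\big].
\]
Equality holds if $y'=y$ and the rule escalates as soon as $B_t=0$.
\end{lemma}
\begin{proof}
The terminal cost can be written as
\[
  y'(1-Y)+y'Y\indic\{\tau\le T\}+(L-y')(1-Y)\indic\{\tau=T+1\}.
\]
Conditioning the last term on $\cF_T$ and the private randomness gives
\begin{equation}\label{eq:avoid}
  \cC(\tau;y')\ \ge\ (1-\pi)y'+\E\Big[\sum_{t\le\tau}\kappa_t+y'Y\indic\{\tau\le T\}\Big],
\end{equation}
with equality when $y'=y$. Conditioning in the same way on $\cF_{t-1}$ gives
\[
  \pi\,\E_1\Big[\frac{\kappa_t}{B_{t-1}}\indic\{\tau\ge t\}\Big]
  =\E\big[\kappa_t\indic\{\tau\ge t,\ B_{t-1}>0\}\big].
\]
Sum over $t$.
\end{proof}

\subsection{Promising prefixes}

A \emph{completion problem} is a finite forest with a random initial root and
transition probabilities from each internal node to its children. At an internal
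node $u$ the player either quits or pays $\lambda(u)\ge0$ and moves to a random
child $u'$. Reaching a leaf earns $1$. The \emph{gain} of a rule is its
probability of reaching a leaf minus its expected payments. Write
\[
  Qg(u)=\E[g(u')\mid u]-\lambda(u).
\]

We encode the agent as a completion problem in two ways. In both, the nodes at
depth $t\le T$ are atoms of $\cF_t$, and each node at depth $T$ has one child,
which is a leaf.
\begin{itemize}
\item The \emph{direct encoding} uses the original probabilities. The cost is
$\kappa_{t+1}/y$ at depth $t<T$ and $L(1-B_T)/y$ at depth $T$.
\item The \emph{conditioned encoding} keeps the atoms with $B_t>0$ and uses the
probabilities given $Y=1$. The cost at depth $t\le T$ is $\kappa_{t+1}/(yB_t)$. A
rule for this encoding is run on the agent by escalating whenever $B_t=0$.
\end{itemize}

For any completion problem we build sets $R_0,R_1,\dots$ of \emph{promising}
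internal nodes, starting from $R_0=\emptyset$. For a \emph{patience} $\theta>0$,
\emph{rule $(j,\theta)$} always continues in $R_j$, and continues with probability
$e^{-\lambda(u)/\theta}$ elsewhere. Its gain $g_{j,\theta}$ equals $1$ at leaves
and satisfies
\begin{equation}\label{eq:g}
  g_{j,\theta}(u)=
  \begin{cases}
    Qg_{j,\theta}(u), & u\in R_j,\\
    e^{-\lambda(u)/\theta}\,Qg_{j,\theta}(u), & u\notin R_j.
  \end{cases}
\end{equation}
A node becomes promising once some patience makes it profitable:
\begin{equation}\label{eq:R}
  R_{j+1}=\{u\text{ internal}:\ g_{j,\theta}(u)>0\text{ for some }\theta>0\}.
\end{equation}

\begin{lemma}[One order per round]\label{lem:order}
Rule $(j,\theta)$ has order $j$ in the direct encoding and order $j+1$ in the
conditioned encoding.
\end{lemma}
\begin{proof}
Let $u_t$ be the node at depth $t$. Its cost is $\cG^d_t$-measurable, with $d=0$
and $d=1$ respectively. We show by induction on $j$ that
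$\{u_t\in R_j\}\in\cG^{d+j}_t$. This is clear for $j=0$. Along a complete path,
define $V_{T+1}=1$ and
\begin{equation}\label{eq:label}
  V_t=\exp\big(-\indic\{u_t\notin R_j\}\,\lambda(u_t)/\theta\big)\,
  \big(V_{t+1}-\lambda(u_t)\big).
\end{equation}
In the conditioned encoding set $V_t=0$ when $B_T=0$. By the induction
hypothesis, $V_t$ is $\cG^{d+j}_T$-measurable. The gain $g_{j,\theta}(u_t)$ equals
$\E[V_t\mid\cF_t]$ in the direct encoding and $\E[B_TV_t\mid\cF_t]/B_t$ in the
conditioned one. It is therefore $\cG^{d+j+1}_t$-measurable. This $\sigma$-field
is finite, so it contains the union over $\theta$ in \eqref{eq:R}.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

Sections~\ref{sec:basic} and~\ref{sec:factorial} concern an arbitrary completion
problem. Inductions over nodes run from the leaves upward. Logarithms are
natural.

\subsection{A rule loses at most its patience}\label{sec:basic}

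\begin{lemma}[Bounded loss]\label{lem:basic}
For all $j$ and $\theta$, we have $g_{j,\theta}\ge-\theta$ and $R_j\subseteq R_{j+1}$.
\end{lemma}
\begin{proof}
Let $h_j$ be the gain of continuing exactly as long as the path is in $R_j$. Thus
$h_j=1$ at leaves, $h_j=Qh_j$ on $R_j$, and $h_j=0$ at other nodes.

We first show that $h_{j+1}\ge\max\{0,g_{j,\theta}\}$ for every $\theta$, and that
$h_{j+1}>0$ on $R_{j+1}$. At leaves and outside $R_{j+1}$ this holds by
definition. At $u\in R_{j+1}$, induction gives $h_{j+1}(u)\ge Qg_{j,\theta}(u)$ for
every $\theta$, and one of these quantities is positive. Both claims follow from
\eqref{eq:g}. Hence, for every $j\ge0$, the function $h_j$ is nonnegative and is
positive on $R_j$.

Next we show that $g_{j,\theta}\ge h_j-\theta$. On $R_j$ the two functions obey the
same recursion. At an internal node outside $R_j$, induction gives
\[
  g_{j,\theta}(u)\ge-e^{-\lambda(u)/\theta}\big(\theta+\lambda(u)\big)\ge-\theta
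  =h_j(u)-\theta.
\]
Thus $g_{j,\theta}\ge-\theta$. Taking $\theta<h_j(u)$ shows that each $u\in R_j$
lies in $R_{j+1}$.
\end{proof}

\subsection{Overlooked value decays factorially}\label{sec:factorial}

Call $D_j=R_{j+1}\setminus R_j$ the $j$th \emph{layer}. The layers are disjoint by
Lemma~\ref{lem:basic}. The idea is that a profitable rule started outside $R_m$
must spend in each of $m$ layers. It has to divide its budget among them, and
this division produces a factor $m^{-m}$.

Fix a deterministic rule $\sigma$ started at a node $o$. Let $K$ be the set of
nodes that it reaches and at which it continues. Let $W$ be its gain: $W=1$ at
leaves, $W=QW$ on $K$, and $W=0$ at other nodes. Let $\xi$ be an independent
exponential variable of mean one.

\begin{lemma}[Descent by one layer]\label{lem:descent}
Let $u\in K\setminus R_{j+1}$ and $\theta>0$. Follow $\sigma$ from $u$. Let $\zeta$
be the first node of $K\cap D_j$ at which the total cost of the visited nodes of
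$D_j$, including the current one, exceeds $\theta\xi$. Put $W(\zeta)=0$ if there
is no such node. Then
\[
  \E[W(\zeta)\mid u]\ \ge\ W(u)-\theta.
\]
\end{lemma}
\begin{proof}
Define $Z=\E[W(\zeta)\mid\cdot\,]$ in the same way from every starting node in $K$,
and put $Z=0$ elsewhere. Let $p=e^{-\lambda/\theta}$ on $D_j$ and $p=1$ at other
internal nodes. Since $\xi$ is memoryless,
\[
  Z(v)=(1-p(v))W(v)+p(v)\,\E[Z(v')\mid v],\qquad v\in K.
\]
So $H=W-Z$ satisfies $H=p\,QH$ on $K$. It equals $1$ at leaves and $0$ at other
nodes.

Write $g=g_{j,\theta}$. On $R_{j+1}$ we have $g=p\,Qg$ by \eqref{eq:g}. At internal
nodes outside $R_{j+1}$ we have $g\le0$, so $Qg\le0$ and
$g=e^{-\lambda/\theta}Qg\ge Qg$. Thus $g\ge p\,Qg$ at every internal node.
It follows by induction that $g\ge H-\theta$: at internal nodes outside $K$ this
is Lemma~\ref{lem:basic}, and on $K$ we have $g\ge p(QH-\theta)\ge H-\theta$.
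Finally, $0\ge g(u)\ge W(u)-Z(u)-\theta$.
\end{proof}

For $x\in(0,1)$ define
\begin{equation}\label{eq:w}
  w_0(x)=1,\qquad w_m(x)=2\left(\frac{4e^2x}{m(1-x)^2}\right)^{m}\quad(m\ge1).
\end{equation}

\begin{proposition}[Factorial bound]\label{prop:factorial}
Let $o\notin R_m$ be an internal node. Suppose a deterministic rule started at $o$
reaches a leaf with probability $s$ and has expected payments at most $xs$, where
$0<x<1$. Then its gain is at most $w_m(x)$.
\end{proposition}
\begin{proof}
We may assume $m\ge1$ and $s>0$. Keep the notation above and put
$v=W(o)/2$, so that $v\ge(1-x)s/2>0$. The proof has four steps.

(i) \emph{Profiles.} For $0\le j<m$ and $a>0$, let $S_j(a)$ be the probability
that $\sigma$ pays more than $a$ in total in $D_j$. Its expected payment in $D_j$
is $C_j=\int_0^\infty S_j(a)\,da$. Since the layers are disjoint,
\begin{equation}\label{eq:budget}
  \sum_{j<m}C_j\le xs.
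\end{equation}
Let $P(u)$ be the probability that the path from $o$ passes through $u$. Let
$\ell_j(u)$ be the total cost of the nodes of $D_j$ on that path, including $u$.
An \emph{antichain} is a set of nodes none of which is an ancestor of another.
Define
\[
  M_j(a)=\max_{\cA}\ \sum_{u\in\cA}P(u)W(u),
\]
where $\cA$ ranges over antichains, possibly empty, contained in
$\{u\in K\cap D_j:\ell_j(u)>a\}$. Every such antichain has total probability at
most $S_j(a)$. Also, $W(u)$ is at most the probability that $\sigma$ reaches a
leaf from $u$. Hence
\[
  0\le M_j(a)\le\min\{s,S_j(a)\}.
\]
The function $M_j$ is nonincreasing and vanishes for large $a$.

(ii) \emph{Adjacent profiles.} Let $j\le m-2$. Apply Lemma~\ref{lem:descent}, with
a common $\xi$, at each node of an antichain attaining $M_{j+1}(a)$. These nodes
lie outside $R_{j+1}$. For fixed $\xi$, the resulting nodes $\zeta$ form an
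antichain in $K\cap D_j$ on which $\ell_j>\theta\xi$. Therefore
\begin{equation}\label{eq:adjacent}
  M_{j+1}(a)\le\E\,M_j(\theta\xi)+\theta S_{j+1}(a)
  \qquad\text{for all }a,\theta>0.
\end{equation}
The same argument at $o$ gives $2v-\theta\le\E\,M_{m-1}(\theta\xi)$, and so
\begin{equation}\label{eq:top}
  v\,\indic\{\theta\le v\}\le\E\,M_{m-1}(\theta\xi).
\end{equation}
To remove the averaging, fix $\varepsilon>0$. Monotonicity gives
\begin{equation}\label{eq:smooth}
  \E\,M_j(\theta\xi)\le M_j(\varepsilon\theta)+E_j(\theta),\qquad
  E_j(\theta)=\E\big[(M_j(\theta\xi)-M_j(\varepsilon\theta))\indic\{\xi<\varepsilon\}\big]\ge0.
\end{equation}
Writing $M_j$ as a positive combination of indicators of initial intervals shows
that, for $\xi<\varepsilon$,
\[
  \int_0^\infty\big(M_j(\theta\xi)-M_j(\varepsilon\theta)\big)\frac{d\theta}{\theta}
  =M_j(0+)\log\frac{\varepsilon}{\xi}.
\]
The density of $\xi$ is at most one. Consequently
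\begin{equation}\label{eq:err}
  \int_0^\infty E_j(\theta)\frac{d\theta}{\theta}
  \le s\int_0^\varepsilon\log\frac{\varepsilon}{r}\,dr=\varepsilon s.
\end{equation}

(iii) \emph{A logarithmic potential.} For a function $M\ge0$ on $(0,\infty)$ that
vanishes for large arguments, put
\[
  J(M)=\int_0^\infty\big(\min\{M(a),v\}-v\,\indic\{a\le1\}\big)\frac{da}{a}
  \ \in[-\infty,\infty).
\]
Three properties follow directly from the definition:
\begin{itemize}
\item $J\big(v\,\indic\{\cdot\le r\}\big)=v\log r$ for $r>0$;
\item $J\big(M(r\,\cdot)\big)=J(M)-v\log r$ for $r>0$;
\item if $M\le M'+E$ with $E\ge0$, then $J(M)\le J(M')+\int_0^\infty E(a)\,da/a$.
\end{itemize}
Fix $A>0$. By \eqref{eq:top}--\eqref{eq:err},
\[
  v\log v\le J(M_{m-1})-v\log\varepsilon+\varepsilon s.
\]
Taking $\theta=Aa$ in \eqref{eq:adjacent}, and again using \eqref{eq:smooth} and
\eqref{eq:err}, gives
\[
  J(M_{j+1})\le J(M_j)-v\log(\varepsilon A)+\varepsilon s+AC_{j+1},
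  \qquad 0\le j\le m-2.
\]
Finally, $\min\{M_0(a),v\}\le v\,\indic\{a\le1/A\}+AaS_0(a)$, so
\[
  J(M_0)\le-v\log A+AC_0.
\]

(iv) \emph{Chaining.} Combining these inequalities with \eqref{eq:budget},
\[
  v\log v\le-mv\log(\varepsilon A)+m\varepsilon s+Axs.
\]
Choose $\varepsilon=v/s$ and $A=mv/(xs)$. The last two terms sum to $2mv$, so
$v\le(e^2/(\varepsilon A))^m$. Since
$\varepsilon A=mv^2/(xs^2)\ge m(1-x)^2/(4x)$, we obtain $W(o)=2v\le w_m(x)$.
\end{proof}

We now compare rule $(j,\theta)$ with a fully informed player whose costs are
multiplied by $1/x$. That player's optimal gain $U\in[0,1]$ equals $1$ at leaves
and satisfies
\[
  U(u)=\max\big\{0,\ \E[U(u')\mid u]-\lambda(u)/x\big\}.
\]

\begin{lemma}[Comparison with inflated costs]\label{lem:compare}
Let $\eta=1/x-1$. If $\eta\theta\ge w_j(x)$, then
$1-g_{j,\theta}\le(1+\theta)(1-U)$ at every node.
\end{lemma}
\begin{proof}
We prove the equivalent inequality $g\ge(1+\theta)U-\theta$, where
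$g=g_{j,\theta}$, by induction. It holds at leaves. Where $U=0$ it is
Lemma~\ref{lem:basic}. Consider an internal node with $U(u)>0$, and write
$\lambda=\lambda(u)$ and $Z=(1+\theta)U(u)-\theta\le U(u)$. The induction
hypothesis gives
\[
  Qg(u)\ge(1+\theta)\big(U(u)+\lambda/x\big)-\theta-\lambda\ge Z+\eta\lambda.
\]
By \eqref{eq:g}, this proves $g(u)\ge Z$ if $u\in R_j$ or if $Z+\eta\lambda\le0$.

In the remaining case, take a deterministic rule attaining $U(u)$. Let $s$ be its
probability of reaching a leaf and $C$ its expected payments before inflation.
Then $s-C/x=U(u)>0$ and $C\ge\lambda$. Proposition~\ref{prop:factorial} applies,
and
\[
  0<Z+\eta\lambda\le U(u)+\eta C=s-C\le w_j(x)\le\eta\theta.
\]
Hence $g(u)\ge(1-\lambda/\theta)(Z+\eta\lambda)\ge Z$.
\end{proof}

\subsection{What order $k$ achieves}

\begin{theorem}[Upper bound]\label{thm:upper}
With $\beta$ as in \eqref{eq:main}, $\rho_k(n,\mu)\le1+16\sqrt\beta+87\beta$.
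\end{theorem}
\begin{proof}
\emph{Parameters.} If $\mu^{1/k}\le n^{1/(k+1)}$, use the conditioned encoding and
put $(m,N)=(k,\mu)$. Otherwise use the direct encoding and put $(m,N)=(k+1,n)$.
In either case rule $(m-1,\theta)$ has order $k$ by Lemma~\ref{lem:order}. Define
$z$, $x\in(0,1)$ and $\theta$ by
\begin{equation}\label{eq:params}
  z=\frac{(1-x)^2}{x}=\frac{32N^{1/m}}{m}\le32\beta,\qquad \theta=\frac{1-x}{N}.
\end{equation}
For $m\ge2$ we have $m^m/(m-1)^{m-1}\le em$. Also $m\le5.5\cdot1.08^{m-1}$ and
$1.08\cdot4e^2<32$. Together these give $2(4e^2/(m-1))^{m-1}\le(32/m)^m$. Thus,
with $\eta=1/x-1$,
\[
  w_{m-1}(x)\le z\Big(\frac{32}{mz}\Big)^m=\frac zN=\eta\theta.
\]
This also holds for $m=1$, so Lemma~\ref{lem:compare} applies with $j=m-1$.

\emph{One level.} Fix agent $i$ and $y\in(0,L]$. Let $\tau$ be rule $(m-1,\theta)$,
and let $\phi\in[0,1]$ be the mean of $1-U$ over the initial root. In the direct
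encoding, $F_i(xy)=xy\phi$ and $\cC(\tau;y)\le(1+\theta)y\phi$. In the conditioned
encoding, Lemma~\ref{lem:clock} gives $F_i(xy)\ge xy(1-\pi_i+\pi_i\phi)$ and
\[
  \cC(\tau;y)\le y\big(1-\pi_i+\pi_i(1+\theta)\phi\big)
  \le(1+\pi_i\theta)\,y\,(1-\pi_i+\pi_i\phi).
\]
Put $\delta_i=\theta$ in the first case and $\delta_i=\pi_i\theta$ in the second.
We have shown
\begin{equation}\label{eq:local}
  xF^k_i(y)\le(1+\delta_i)F_i(xy)\quad(0\le y\le L),\qquad \sum_i\delta_i\le1-x.
\end{equation}
When $y=0$ or $\pi_i=0$, immediate escalation gives the same inequality.

\emph{All levels.} Let $c_{n+1}=\hat c_{n+1}=c$, $c_i=F_i(c_{i+1})$ and
$\hat c_i=F^k_i(\hat c_{i+1})\le c$. Put $\Pi_i=\prod_{l\ge i}(1+\delta_l)$. If
$x\hat c_{i+1}\le\Pi_{i+1}c_{i+1}$, which is true for $i=n$, then
\[
  x\hat c_i\le(1+\delta_i)F_i(\Pi_{i+1}c_{i+1})\le\Pi_ic_i.
\]
The ratio is therefore at most
\[
  \frac{e^{1-x}}{x}\le\frac{1+(e-1)(1-x)}{x}=1+e\eta.
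\]
Since $\eta^2=z(1+\eta)$, we have $\eta\le\sqrt z+z$. The theorem follows from
$z\le32\beta$.
\end{proof}

\subsection{No policy of order $k$ does better}

The hard agents have fixed length, constant token cost and a perfect final
verifier. They carry a chain of bits, each of which says whether the next will be
disclosed early.

\begin{lemma}[An agent that is useless at order $k$]\label{lem:gadget}
For integers $k\ge1$ and $A\ge2$, and $0<c\le L$, there is an agent with $\pi=1/A$
such that
\[
  F^k(c)=c,\qquad F(y)\le s\,\frac{2(k+1)c}{A}+(1-s)y\quad\text{for all }y\ge0,
  \qquad\text{where } s=A^{-(k+1)}.
\]
\end{lemma}
\begin{proof}
Let $X_0,\dots,X_k$ be independent bits of mean $1/A$, and let $Y=X_0$. Put
$t_j=A^{k-j}$ and $T=t_0$. Every step costs $\kappa=2c/(AT)$. The filtration is
generated by the following disclosures.
\begin{itemize}
\item At time $0$, the bit $X_k$ is disclosed.
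\item At time $t_j$, for $j=k,\dots,1$, the bit $X_j$ is disclosed. If $X_j=1$,
then $X_{j-1}$ is disclosed with it.
\item At time $t_0$, the bit $X_0$ is disclosed.
\end{itemize}

\emph{A fully informed rule.} Continue while all disclosed bits equal one. With
$t_{k+1}=0$, this rule runs from $t_{j+1}$ to $t_j$ exactly when
$X_k=\dots=X_j=1$. That segment has expected cost at most
$\kappa t_jA^{-(k-j+1)}=\kappa/A$. The rule submits with probability $s$ and is
then correct. Its expected token cost is at most
$(k+1)\kappa/A=2(k+1)cs/A$, which proves the bound on $F$.

\emph{What order $k$ sees.} Let $\cH^j_t$ be generated by those disclosures at
times $t_j,\dots,t_0$ that have occurred by time $t$. We claim that
$\cG^j_t\subseteq\cH^j_t$ for $j\le k$. This is clear for $j=0$. Suppose it holds
for some $j<k$. Every event in $\cG^j_T$ is then determined by $(X_0,\dots,X_j)$.
Given $\cF_t$, the undisclosed coordinates of this vector keep their original
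product law. No coordinate is disclosed before $t_{j+1}$. Hence $\cH^{j+1}_t$
determines which coordinates have been disclosed and their values. It therefore
determines every forecast in \eqref{eq:order}, and the claim follows.

\emph{Rules of order $k$.} Let $\tau$ be such a rule. Partition $\{Y=1\}$ according
to the largest $j$ with $X_0=\dots=X_j=1$. If $j<k$, then $X_{j+1}=0$. On the event
$X_{j+1}=0$, the disclosures before $t_j$ involve only $X_{j+1},\dots,X_k$. So
$\{\tau\ge t_j,\ X_{j+1}=0\}$ is independent of $(X_0,\dots,X_j)$. For $j=k$, the
event $\{\tau\ge t_k\}$ is independent of all the bits, because $t_k=1$ and
$\cH^k_0$ is trivial. It follows that
\[
  \Prob(\tau=T+1,\ Y=1)\le\sum_{j=0}^k\frac{\Prob(\tau\ge t_j)}{A^{j+1}}
  =\frac1{AT}\,\E\sum_{j:\,t_j\le\tau}t_j\le\frac{2\,\E[\tau\wedge T]}{AT}.
\]
Since $L\ge c$,
\[
  \cC(\tau;c)\ge\kappa\,\E[\tau\wedge T]+c\big(1-\Prob(\tau=T+1,\ Y=1)\big)\ge c.
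  \qedhere
\]
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
With $\beta$ as in \eqref{eq:main}, $\rho_k(n,\mu)\ge\beta/64$.
\end{theorem}
\begin{proof}
We may assume $\beta>64$. Put $A_i=2^{i+1}(k+1)$, and let $I$ be the largest
integer with $A_I\le k\beta/4$. Then $I\ge2$. For $2\le i\le I$, let block $i$
consist of $2A_i^{k+1}$ independent copies of the agent of Lemma~\ref{lem:gadget}
with $A=A_i$. Visit the blocks in the order $I,I-1,\dots,2$, and then the senior.
There are at most $4A_I^{k+1}\le n$ agents. Their success probabilities sum to at
most $4A_I^k\le\mu$.

Each agent has $F^k(c)=c$, so $\OPT_k=c$. For the optimal policy, suppose the cost
after block $i$ is at most $4\cdot2^{-i}c$, as it is for $i=2$. Since
$2(k+1)c/A_i=2^{-i}c$, iterating Lemma~\ref{lem:gadget} bounds the cost before the
block by
\[
  2^{-i}c+e^{-2}\cdot3\cdot2^{-i}c\le2\cdot2^{-i}c.
\]
Thus $\OPT\le2^{1-I}c$. By the maximality of $I$,
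$2^{I-1}>k\beta/(32(k+1))\ge\beta/64$.
\end{proof}

\subsection{The required order has a sharp threshold}

Write $\rho_k(n)=\rho_k(n,n)$ for the ratio when success probabilities are
unrestricted.

\begin{corollary}[Rate and threshold]\label{cor:threshold}
Uniformly in $n,k\ge1$, $\rho_k(n)=\Theta(1+n^{1/(k+1)}/k)$. For fixed
$\varepsilon\in(0,1)$, as $n\to\infty$,
\[
  \rho_k(n)\to
  \begin{cases}
    \infty & \text{if } k\le(1-\varepsilon)\log n/\log\log n,\\
    1 & \text{if } k\ge(1+\varepsilon)\log n/\log\log n.
  \end{cases}
\]
\end{corollary}
\begin{proof}
Here $\beta=n^{1/(k+1)}/k$, which decreases in $k$. For
$k\sim a\log n/\log\log n$ it equals $(\log n)^{1/a-1+o(1)}$. Apply
Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with $\rho_k(n)\ge1$.
\end{proof}

The fixed order of the hierarchy is not essential. In the \emph{interleaved}
model, a controller may at any time advance any agent by one step or call the
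senior. The task ends at the first submission or senior call. This includes
drawing many samples and pruning them as they run. A controller of order $k$ sees
the filtration $\cG^k$ of each agent.

\begin{corollary}[Pausing and resuming]\label{cor:interleave}
Both bounds in \eqref{eq:main} hold in the interleaved model.
\end{corollary}
\begin{proof}
We use the prevailing-cost form of the Gittins index theorem
\citep{weber1992,dumitriu2003}. Consider independent finite Markov chains with
nonnegative move costs, each reaching a target state almost surely. The least
expected cost of bringing one chain to its target is $\E\min_iG_i$. Here the $G_i$
are independent nonnegative variables, and the law of $G_i$ depends only on chain
$i$. A chain with a single move of cost $y$ has $G=y$.

Apply this to the atoms of each agent's full filtration, with submission as the
target, to obtain $G_i$. Apply it to the atoms of $\cG^k$ to obtain $\hat G_i$.
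Then $F_i(y)=\E\min\{G_i,y\}$ and $F^k_i(y)=\E\min\{\hat G_i,y\}$. So
\eqref{eq:local} says that
$\E\min\{\hat G_i,y\}\le(1+\delta_i)\E\min\{G_i/x,y\}$ for $y\le c$. Replace the
variables one at a time, conditioning on the others:
\[
  \E\min\{c,\hat G_1,\dots,\hat G_n\}
  \le\frac{e^{1-x}}{x}\,\E\min\{c,G_1,\dots,G_n\}.
\]
This is the upper bound. In the instance of Theorem~\ref{thm:lower},
$F_i^k(c)=c$ forces $\hat G_i\ge c$, so order $k$ still costs $c$. Interleaving
cannot increase the optimal cost.
\end{proof}

\subsection{What calibration alone guarantees}\label{sec:brier}

At order one the constants can be made small, and the posterior may be estimated.
Both facts use the ski-rental distribution of \citep{karlin1994}. If $\Xi$ has
density $e^r/(e^x-1)$ on $[0,x]$, direct integration gives
\begin{equation}\label{eq:ski}
  \E\big[\min\{H,\Xi\}+\indic\{H>\Xi\}\big]=\frac{\min\{H,x\}}{1-e^{-x}}
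  \qquad\text{for every }H\ge0.
\end{equation}

\begin{proposition}[The posterior suffices on hard tasks]\label{prop:one}
For every $n$ and $\mu$, $\rho_1(n,\mu)\le1+\mu/(e-1)$.
\end{proposition}
\begin{proof}
Fix an agent with $\pi>0$, a price $y\in(0,L]$ and $x\in(0,1]$. Put
$\varphi=1-e^{-x}$ and $h=\E_1\min\{\Lambda_{T+1}/y,\,x\}$. Consider the rule that
takes step $t$ as long as $B_{t-1}>0$ and $\Lambda_t\le y\Xi$. Use the better of
this rule and immediate escalation. With $a=\min\{1,h/\varphi\}$,
Lemma~\ref{lem:clock} and \eqref{eq:ski} give
\[
  F^1(y)\le y(1-\pi+\pi a),\qquad F(xy)\ge y\big((1-\pi)x+\pi a\varphi\big).
\]
Since $\varphi\le x$ and $a\le1$, it follows that $F(xy)\ge x'F^1(y)$, where
$x'=(1-\pi)x+\pi\varphi$. This is also true when $\pi=0$ or $y=0$. So if the cost
ratio after this agent is at most $1/x$, the ratio before it is at most $1/x'$.
By convexity,
\[
  \frac1{x'}-\frac1x\le\pi\Big(\frac1{1-e^{-x}}-\frac1x\Big)\le\frac{\pi}{e-1},
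\]
because the bracket increases in $x$. Start with $x=1$ at the senior and sum over
the agents.
\end{proof}

Now let $n=1$ and $y=c$. Every rule pays at least $c$ when $Y=0$, so we measure
the \emph{avoidable cost}
\[
  \bar\cC(\tau)=\cC(\tau;c)-(1-\pi)c\ge0.
\]
A ratio for avoidable cost implies the same ratio for total cost, and is much
stronger when success is rare.

Let $\hat B_t\in[0,1]$ be any adapted estimate of $B_t$, and put
$d_t=|\hat B_t-B_t|$. Its cost-weighted excess Brier score is
\[
  \Delta=\E\sum_{t=1}^T\kappa_t\big[(Y-\hat B_{t-1})^2-(Y-B_{t-1})^2\big]
  =\E\sum_{t=1}^T\kappa_td_{t-1}^2.
\]
Put $\hat\kappa_t=\kappa_t$ for $t\le T$ and $\hat\kappa_{T+1}=(L-c)(1-\hat B_T)$.
For $\varepsilon>0$, let
$\hat\Lambda_t=\sum_{s\le t}\hat\kappa_s/(\hat B_{s-1}+\varepsilon)$. Draw $\Xi$
with $x=1$. The rule $\hat\tau$ takes step $t$ as long as $\hat\Lambda_t\le c\,\Xi$.
It needs no model of how the posterior evolves.

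\begin{theorem}[Sequential calibration bound]\label{thm:brier}
For every agent, every estimate $\hat B$ and every fully informed rule $\sigma$,
\[
  \bar\cC(\hat\tau)\le\frac e{e-1}\,\bar\cC(\sigma)
  +\varepsilon c+3\sqrt{c\Delta/\varepsilon}+3L\,\E d_T.
\]
If $\Delta\le\Delta_0$ with $\Delta_0>0$, then $\varepsilon=(\Delta_0/c)^{1/3}$ makes
the additive term at most $4(c^2\Delta_0)^{1/3}+3L\,\E d_T$.
\end{theorem}
\begin{proof}
By the equality case of \eqref{eq:avoid},
$\bar\cC(\tau)=\E[\sum_{t\le\tau}\kappa_t+cY\indic\{\tau\le T\}]$ for every rule.
Put $\Gamma=\sqrt{c\Delta/\varepsilon}+L\,\E d_T$ and $H=\hat\Lambda_{T+1}$.

Consider weights $\nu_t$, determined by $\cF_{t-1}$ and private randomness, with
$0\le\nu_t\le\hat\Lambda_t-\hat\Lambda_{t-1}$ and $\sum_t\nu_t\le c$. They satisfy
$\E\sum_t\nu_tB_{t-1}=\E[Y\sum_t\nu_t]$. For $t\le T$ we have
$\nu_t\le\kappa_t/\varepsilon$, so Cauchy--Schwarz gives
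\begin{equation}\label{eq:cs}
  \E\sum_{t\le T+1}\nu_td_{t-1}+\E|\hat\kappa_{T+1}-\kappa_{T+1}|
  \le\sqrt{c\Delta/\varepsilon}+c\,\E d_T+(L-c)\E d_T=\Gamma.
\end{equation}

First take $\nu_t=(\hat\Lambda_t-\hat\Lambda_{t-1})\indic\{t\le\hat\tau\}$. Then
$\sum_{t\le\hat\tau}\hat\kappa_t=\sum_t\nu_t(\hat B_{t-1}+\varepsilon)$ and
$\sum_t\nu_t\le\min\{H,c\,\Xi\}$. By \eqref{eq:cs} and \eqref{eq:ski},
\begin{align*}
  \bar\cC(\hat\tau)
  &\le\E\big[Y(\min\{H,c\,\Xi\}+c\,\indic\{H>c\,\Xi\})\big]+\varepsilon c+\Gamma\\
  &=\frac e{e-1}\,\E[Y\min\{H,c\}]+\varepsilon c+\Gamma.
\end{align*}

Next take
$\nu_t=(\hat\Lambda_t\wedge c-\hat\Lambda_{t-1}\wedge c)\indic\{t\le\sigma\}$. Then
$\min\{H,c\}\le\sum_t\nu_t+c\,\indic\{\sigma\le T\}$ and
$\sum_t\nu_t\hat B_{t-1}\le\sum_{t\le\sigma}\hat\kappa_t$. By \eqref{eq:cs},
$\E[Y\min\{H,c\}]\le\bar\cC(\sigma)+\Gamma$. Combine the two bounds, using
$1+e/(e-1)<3$.
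\end{proof}

With the exact posterior, the additive term vanishes as $\varepsilon\to0$. The
remaining factor cannot be reduced by a better use of the posterior.

\begin{proposition}[The constant is optimal]\label{prop:tight}
For every $r<e/(e-1)$ there is an agent with fixed length and constant token cost
on which every rule of order one has avoidable cost more than $r$ times the
optimum.
\end{proposition}
\begin{proof}
For an integer $N\ge2$, let $c=L=1$, $T=N^2$, $\pi=N^{-2}$ and $\kappa=N^{-3}$. Let
$G$ be geometric on $\{1,2,\dots\}$ with mean $N$, independent of $Y$. Disclose $G$
at time $0$ and $Y$ at time $G\wedge T$.

A fully informed rule can escalate at once if $G>N$. Otherwise it waits until $G$
and finishes exactly when $Y=1$. Its avoidable cost is at most
\[
  \pi\big(\E\min\{G/N,1\}+\kappa T\big)=\pi\big(1-(1-1/N)^N+1/N\big).
\]

A rule of order one sees only the constant posterior $\pi$ until $Y$ is
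disclosed. Hence $\Prob(\tau\ge t,\ G=t,\ Y=1)\le\Prob(\tau\ge t)\,\pi/N$ for
$1\le t\le T$. Summing, and using $\Prob(G>T)\le e^{-N}$, gives
$\Prob(\tau=T+1,\ Y=1)\le\kappa\,\E[\tau\wedge T]+\pi e^{-N}$. So
$\bar\cC(\tau)\ge\pi(1-e^{-N})$. Let $N\to\infty$.
\end{proof}

\section{Algorithm}\label{sec:algo}

Algorithm~\ref{alg:offline} collects the construction behind
Theorem~\ref{thm:upper}. Each round is a regression whose labels are computed
from complete logged runs, with all token positions treated together. In the
conditioned encoding, the first round fits $B_t$ and the later rounds use
successful runs only. At inference time the agent continues if its prefix is
promising, and otherwise continues with probability $e^{-\lambda(u)/\theta}$.

\begin{algorithm}[ht]
\caption{Offline construction of an order-$k$ policy}\label{alg:offline}
\begin{algorithmic}[1]
\Require the encoding, $m$ and $\theta$ from the proof of Theorem~\ref{thm:upper}
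\State $y\gets c$
\For{$i=n$ down to $1$}
  \State encode agent $i$ at price $y$; \ $R_0\gets\emptyset$
  \Comment{skip the agent if $y=0$ or $\pi_i=0$}
  \For{$j=0$ to $m-2$}
    \State label each prefix by $V_t$ in \eqref{eq:label}, as a function of the patience $\vartheta$
    \State $g_{j,\vartheta}\gets$ conditional mean of the label given the prefix
    \State $R_{j+1}\gets\{u:\ g_{j,\vartheta}(u)>0\text{ for some }\vartheta>0\}$
  \EndFor
  \State $\tau_i\gets$ the cheaper of rule $(m-1,\theta)$ and immediate escalation
  \State $y\gets\cC(\tau_i;y)$
\EndFor
\State \Return $\tau_1,\dots,\tau_n$
\end{algorithmic}
\end{algorithm}

\section{Limitations}\label{sec:limitations}

\paragraph{Independence across agents.}
Signals within a run are arbitrary, but different agents are independent. We do
not cover a shared unknown difficulty, or a handoff in which the partial trace
changes the next agent's performance.

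\paragraph{Estimation at higher orders.}
The bounds in \eqref{eq:main} concern exact forecasts. They describe the
information a policy needs, and do not bound the samples or computation needed to
obtain it. We analyse estimation error only for the rule of
Theorem~\ref{thm:brier}.

\paragraph{Worst-case scope.}
The constants in \eqref{eq:main} are not optimised, and we do not claim that
$\sqrt\beta$ is the true rate at which the ratio approaches one. We report no
experiments. How much the higher orders matter for present language models
remains to be measured.

\section{Conclusion}

We asked whether knowing its chance of success is enough for an agent to ask for
help at the right time. It is enough, up to a small constant, when few of the
available attempts are expected to succeed. With $n$ attempts in general it can
lose a factor $\sqrt n$, because it does not say when the agent will find out.
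Forecasts of order $k$ reduce the worst-case ratio to $\Theta(1+n^{1/(k+1)}/k)$.
About $\log n/\log\log n$ orders are necessary and sufficient to remove the loss,
however long the individual runs are.

\end{document}
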